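\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\pbp}{p_{\rm BP}}
\newcommand{\rh}{\hat\rho}
\newcommand{\eps}{\varepsilon}

\title{Metastable States Precede the\\ Belief Propagation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belief propagation (BP) decoding of a Gallager code was conjectured to fail at exactly the noise level where the associated spin model acquires exponentially many metastable states. We prove that the two thresholds differ. On the erasure channel, for every regular ensemble with degrees $k>l\ge3$, there is an interval of noise levels below the BP threshold in which the model has, at some positive temperature, exponentially many states with extensive free energy barriers.

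For $l\to\infty$ with $k\le l^2$ we locate the thresholds. Zero temperature metastable states appear at one quarter of the BP threshold on the erasure channel. They appear at one half of it on the binary symmetric channel, where the model is restricted to a Hamming ball around the received word. On both channels, simulated annealing from a random start reaches any small bit error rate in linear time below one half of the BP threshold. Above one half it needs exponential time, for every monotone cooling schedule that stays above an explicit temperature deep in the glassy phase.
\end{abstract}

\section{Introduction}

Statistical physics offers a simple explanation for the failure of a fast algorithm on a random problem: the cost function has developed many metastable states. The explanation is attractive because it refers to the problem alone. If it were exact, algorithmic thresholds could be read off the energy landscape.

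Low density parity check codes \cite{Gallager} are a natural place to test it. They are decoded by belief propagation (BP) up to an exactly known noise level $\pbp$ \cite{RU}, and their parity checks define a diluted spin model \cite{Sourlas}. Franz, Leone, Montanari and Ricci-Tersenghi \cite{FLMR} argued that three events occur at the same noise level: BP stops decoding, exponentially many metastable states appear, and simulated annealing stops decoding. Their evidence was a replica calculation for the binary erasure channel (BEC), together with numerical work on the BEC and on the binary symmetric channel (BSC). Their first open problem asks for a general proof that the algorithmic and dynamical thresholds coincide. This picture is developed further in \cite{CMMS} and \cite[Ch.~21]{MM}; see also \cite{MS}.

We show that the identity is false, already on the erasure channel. The picture that replaces it has two parts.

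First, for \emph{every} regular ensemble with check degree $k$ and variable degree $l$, where $k>l\ge3$, the glassy phase of the erasure model extends strictly below $\pbp$ (Theorem~\ref{thm:all}). This is a positive temperature statement. It includes the $(6,3)$ code, the main erasure example of \cite{FLMR}.

Second, for large degrees the thresholds differ by constant factors (Theorems~\ref{thm:land} and~\ref{thm:sa}, and Tab.~\ref{tab}). On the BEC they stand in the ratio $1:2:4$. Our lower bound for annealing holds from a random start and for exponentially long times. It covers temperatures far below the onset of metastability, but not all the way down to zero.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
 & zero temperature states & simulated annealing & BP\\ \hline
BEC & $1/4$ & $1/2$ & $1$\\ \hline
BSC & $1/8$ & $1/8$ & $1/4$\\ \hline
\end{tabular}
\caption{Thresholds in units of $(\log l)/k$, for $l\to\infty$ and $l<k\le l^2$. The middle column refers to the schedules of Theorem~\ref{thm:sa}.}
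\label{tab}
\end{table}

Related effects have been predicted in other inference problems. Replica calculations indicate glassy states slightly inside the easy phase of low rank matrix estimation \cite{AFUZ}. Thermal dynamics was found to be worse than message passing in the spiked matrix-tensor model \cite{SM} and in planted coloring \cite{ART}. These works are not rigorous. Rigorous obstructions to local Markov chains are known for tensor PCA \cite{BGJ} and planted clique \cite{CMZ}. For parity check Hamiltonians with no channel observation, spin glass order is proved from expansion in \cite{Placke} and studied by the cavity method in \cite{SH}. That setting has exponentially many ground states, whereas below $\pbp$ the received word singles out one codeword.

We borrow several ideas. These are the planting and conditioned second moment methods \cite{ACO,COZ}, the overlap-constrained partition function \cite{FP}, the comparison of free and plus states on a tree \cite{DM}, and the local description of solution spaces by leaf removal \cite{IKKM}. For large degrees we use expansion as in \cite{SS}, and a first moment bound on many low energy configurations in the spirit of \cite{GJK}.

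Section~\ref{sec:model} defines the model and states the results. Section~\ref{sec:bec} treats the erasure channel at arbitrary degrees, and Section~\ref{sec:large} treats both channels at large degrees. Section~\ref{sec:concl} lists what remains open. The calculations are in two Appendices.

\section{The spin model and its thresholds}
\label{sec:model}

\subsection{Codes and channels}

The Tanner graph is a uniformly random simple bipartite graph with $N$ variables of degree $l$ and $M=lN/k$ checks of degree $k$. We write w.h.p.\ for ``with probability tending to one as $N\to\infty$'', all other parameters being fixed. Logarithms are natural. Probability estimates are made in the configuration model, where variable sockets are matched uniformly to check sockets. This suffices, because that model is simple with probability bounded away from zero.

By symmetry we take the transmitted word to be $(+1,\dots,+1)$. We identify $\sigma\in\{\pm1\}^N$ with its set of wrong bits $S=\{i:\sigma_i=-1\}$, and write
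\begin{equation}
\sigma_a=\prod_{i\in a}\sigma_i,\qquad X(\sigma)=\sum_{a=1}^M\sigma_a .
\end{equation}
The \emph{energy} $M-X$ is twice the number of violated checks.

Each position belongs to the corrupted set $\cE$ independently with probability $p$. The configurations available to the decoder are
\begin{equation}
\Omega=\{S:S\subseteq\cE\}\ \ \text{(BEC)},\qquad
\Omega=\{S:|S\triangle\cE|\le w\}\ \ \text{(BSC)},
\end{equation}
where $w=\lfloor pN+N^{2/3}\rfloor$. The Gibbs measure on $\Omega$ is $\mu_\beta\propto e^{\beta X}$. For the BEC this is exactly the model of \cite{FLMR}. For the BSC it is the model of \cite[Sec.~5.2]{FLMR}, with the constraint on the distance to the received word written as an inequality, so that single spin flips are possible. Neighbors, paths and distances always refer to single spin flips in $\Omega$.

\subsection{Metastable states and annealing}

For $B\subseteq\Omega$, let $\partial B$ be the set of points of $B$ with a neighbor in $\Omega\setminus B$. A nonempty set $B$ is a \emph{metastable state of depth $b$} if
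\begin{equation}
\mu_\beta(\partial B)\le e^{-bN}\mu_\beta(B).
\end{equation}
We call $\mu_\beta$ \emph{$b$-glassy} if it has at least $e^{bN}$ disjoint metastable states of depth $b$.

A Metropolis step picks a uniform $i\in\{1,\dots,N\}$ and proposes to flip it. The move is rejected if it leaves $\Omega$, and is otherwise accepted with probability $\min(1,e^{\beta\Delta X})$. Started from $\mu_\beta(\cdot\mid B)$, this chain leaves a state $B$ of depth $b$ within $t$ steps with probability at most $te^{-bN}$.

\emph{Simulated annealing} starts from a uniform $S_0\in\Omega$ and makes its $t$-th step at inverse temperature $\beta_t$. A \emph{schedule} is a deterministic sequence $0=\beta_0\le\beta_1\le\cdots$.

\subsection{Results}

Let $p_c>\pbp$ be the static threshold of the BEC, recalled in Sec.~\ref{sec:core}.

\begin{theorem}\label{thm:all}
Let $k>l\ge3$ and consider the BEC. There is $p_*<\pbp$ with the following property. For every $p\in(p_*,p_c)$ there are $b>0$ and $\bar\beta<\infty$ such that, w.h.p., $\mu_\beta$ is $b$-glassy for some $\beta\le\bar\beta$. The value of $\beta$ may depend on the instance.
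\end{theorem}

For large degrees, put
\begin{equation}
(p_0,\Lambda,\alpha_0)=\Big(\frac{\log l}{k},\,1,\,\frac14\Big)\ \ \text{(BEC)},\qquad
(p_0,\Lambda,\alpha_0)=\Big(\frac{\log l}{4k},\,\log l,\,\frac12\Big)\ \ \text{(BSC)},
\end{equation}
and $\beta_*=\sqrt{\Lambda(\log l)/l}$. On both channels $\pbp/p_0\to1$ as $l\to\infty$ with $l<k\le l^2$; see App.~\ref{app:bp}.

\begin{theorem}\label{thm:land}
Fix $\alpha>0$. Let $l\ge l_0(\alpha)$, $l<k\le l^2$ and $p=\alpha p_0$. On either channel there is $b=b(\alpha,k,l)>0$ such that the following hold w.h.p.
\begin{enumerate}
\item[(a)] If $\alpha<\alpha_0$, every configuration in $\Omega$ other than the transmitted word has a neighbor with lower energy and fewer wrong bits.
\item[(b)] If $\alpha>\alpha_0$, there are at least $e^{bN}$ configurations, each minimizing the energy within distance $bN$, such that any path from one of them to another, or to the transmitted word, rises at least $bN$ above its initial energy. Moreover $\mu_\beta$ is $b$-glassy for every $\beta\in[\beta_*,\infty)$.
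\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:sa}
Under the same assumptions there are $b=b(\alpha,k,l)>0$ and $c=c(\alpha)>0$ such that the following hold w.h.p.\ over the code and the noise.
\begin{enumerate}
\item[(a)] Let $\alpha<1/2$. For every schedule of length at most $e^{bN}$ whose last $sN$ steps have $\beta_t\ge\beta$, the expected final fraction of wrong bits is at most
\[
e^{-s/4}+4\exp(-\beta\, l^{1/2+c})+e^{-bN}.
\]
\item[(b)] Let $\alpha>1/2$. For every schedule with $\beta_t\le(\log l)^{1/3}\beta_*$ for all $t$, with probability at least $1-e^{-bN}$ the fraction of wrong bits stays above $(\log l)/4k$ for $e^{bN}$ steps.
\end{enumerate}
\end{theorem}

Both parts of Theorem~\ref{thm:sa} apply, for instance, to cooling down to $\beta_*$ and staying there. For $\alpha<1/2$ this reaches an error rate $O(e^{-l^c})$ in linear time. For $\alpha>1/2$ it keeps an error rate of order $p$ for an exponential time.

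\section{Binary erasure channel: arbitrary degrees}
\label{sec:bec}

The set of bits that BP cannot decode is already macroscopic just above $\pbp$. We show that it supports metastable states whose depth does not vanish as $p\downarrow\pbp$. Revealing a small fraction of the erased bits then lets BP succeed, but cannot destroy these states.

\subsection{The decoding algorithm and its core}
\label{sec:core}

We first recall some standard facts \cite{LMSS,MMU,RU}. For $p\ge\pbp$ let $(\rho,\rh)$ be the largest solution of
\begin{equation}
\rho=p\,\rh^{\,l-1},\qquad \rh=1-(1-\rho)^{k-1}.
\end{equation}
It is positive and continuous on $[\pbp,1]$. Let $J\sim{\rm Bin}(k-1,\rho)$, so that $\rh=\P(J\ge1)$. The slope of the density evolution map at $\rho$ is
\begin{equation}\label{eq:lambda}
\lambda=(l-1)\,\P(J=1\mid J\ge1)\le1,
\end{equation}
with equality at $\pbp$.

BP repeatedly solves a check that contains exactly one unknown bit. The bits that remain form the \emph{core} $\cC$, and the other erased bits form the \emph{periphery}. A check is \emph{inner} if it meets $\cC$ and \emph{outer} otherwise. An inner check $a$ has $d_a\ge2$ edges to the core. Let $n=|\cC|$, let $m$ be the number of inner checks, and let $m_2$ count those with $d_a=2$. For $p>\pbp$, in probability,
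\begin{equation}\label{eq:corestats}
\frac nN\to\rho\rh,\qquad \frac{m}{nl}\to\E\Big[\frac1{J+1}\,\Big|\,J\ge1\Big],\qquad \frac{2m_2}{nl}\to\frac{\lambda}{l-1}.
\end{equation}

The static threshold $p_c<1$ is the first $p\geq\pbp$ at which the limiting expression for $(m-n)/N$ vanishes. This expression is positive at $\pbp$. Indeed, the binomial law is log-concave, so by \eqref{eq:lambda} the variable $J$ conditioned on $J\ge1$ is dominated there by a geometric variable of mean $l-1$. The strict Jensen inequality then makes the middle limit in \eqref{eq:corestats} larger than $1/l$.

Finally, condition on $\cE$, on $\cC$, and on all edges not incident to $\cC$. The $nl$ sockets of the core are then matched \emph{uniformly} to the remaining check sockets. The reason is that the algorithm uses only outer checks, so every such matching gives the same core.

\subsection{Crossing the threshold}

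\begin{proposition}\label{prop:above}
For every $p_1\in(\pbp,p_c)$ there are $b>0$ and $\bar\beta<\infty$ such that, for each $p\in(\pbp,p_1]$, w.h.p.\ $\mu_\beta$ is $b$-glassy for some $\beta\le\bar\beta$.
\end{proposition}

The point is that $b$ and $\bar\beta$ do not depend on $p$.

\begin{lemma}\label{lem:robust}
For all $b,\bar\beta>0$ there is $\eps>0$ such that, for large $N$, a $b$-glassy measure $\mu_\beta$ with $\beta\le\bar\beta$ remains $b/2$-glassy if at most $\eps N$ edges are rewired, or if at most $\eps N$ erased bits are revealed.
\end{lemma}

\begin{proof}
Rewiring changes $X$ by at most $2\eps N$, which gives the first claim.

After revealing bits, the configuration space is a subcube $\Omega'$. Let $B$ be a metastable state and put $B'=B\cap\Omega'$. The boundary of $B'$ in $\Omega'$ is contained in $\partial B$. Starting from any $\sigma\in B$, set the revealed bits to $+1$ one at a time. This path either ends in $B'$ or meets $\partial B$. Each point is reached from at most $2^{\eps N}$ starting points, and weights change along the path by a factor at most $e^{2l\bar\beta\eps N}$. Hence
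\[
\mu_\beta(B)\le e^{(1+2l\bar\beta)\eps N}\big[\mu_\beta(B')+\mu_\beta(\partial B)\big].
\]
For small $\eps$ it follows that $B'$ is nonempty and has depth $b/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Proposition~\ref{prop:above} covers $p>\pbp$. Fix one value of $p_1$, take the corresponding $b,\bar\beta$ and $\eps<\pbp$, and put $p_*=\pbp-\eps$. Given $p\in(p_*,\pbp]$, choose $p'\in(\pbp,p_1]$ with $p'-p<\eps$. Under the monotone coupling of the erasures, the instance at $p$ is w.h.p.\ obtained from the one at $p'$ by revealing at most $\eps N$ bits. Apply Lemma~\ref{lem:robust}.
\end{proof}

\subsection{The periphery and the core}

We now prepare the proof of Proposition~\ref{prop:above}. Choose $c_0\in(0,1)$ such that w.h.p.\ $n\ge c_0N$ and $(m-n)\log2\ge c_0N$, for every $p\in(\pbp,p_1]$. Write ${\tt h}$ for the binary entropy in nats, and fix $\bar\beta$ with
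\begin{equation}\label{eq:betabar}
{\tt h}\big((1-\tanh\bar\beta)/2\big)\le c_0/4,\qquad \log(1+e^{-\bar\beta})\le c_0/8 .
\end{equation}

In the rest of this Section $\sigma,\tau$ are configurations of the core and $z$ is a configuration of the periphery. Thus $\sigma_a$ and $z_a$ are the products of the core spins and of the peripheral spins of the check $a$. Define
\begin{equation}
\nu_\beta(z)\propto\exp\Big(\beta\sum_{a\ \rm outer}z_a\Big),\qquad
W(\sigma)=2^{-n}\sum_z\nu_\beta(z)\prod_{a\ \rm inner}(1+\theta z_a\sigma_a),
\end{equation}
where $\theta=\tanh\beta$. Then $W$ is proportional to the core marginal of $\mu_\beta$. We write $W(B)=\sum_{\sigma\in B}W(\sigma)$. For $\beta\le\bar\beta$, flipping one spin or rewiring one edge changes $\log W(\sigma)$ by $O(1)$, and $|\partial_\beta\log W(\sigma)|\le2N$.

At positive temperature the periphery fluctuates and acts on the core. We need to know that it has no phase transition of its own, in the following sense.

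\begin{lemma}\label{lem:path}
Fix $p\in(\pbp,1)$ and $\kappa>0$. W.h.p.\ the periphery has the following property. There are numbers $0=\beta_0\le\dots\le\beta_T=\bar\beta$, with $T=O(N)$ and increments at most $\kappa$, random configurations $z^0,\dots,z^T$, and an event $G$ of probability at least $1/2$, such that consecutive configurations differ in $O(1)$ spins and
\[
\P(G,\ z^t=z)\le e^{\kappa N}\nu_{\beta_t}(z)\qquad\text{for all $t$ and $z$}.
\]
\end{lemma}

From now on we fix a typical realization of everything except the core matching, and $\E$ averages over that matching. Let $q(\sigma,\tau)=n^{-1}\sum_i\sigma_i\tau_i$ be the overlap, and let $q(\sigma)=n^{-1}\sum_i\sigma_i$ be the magnetization. The next lemma says that the paramagnet is locally stable. It is uniform as $p\downarrow\pbp$ because $\theta\lambda\le\tanh\bar\beta<1$.

\begin{lemma}\label{lem:moment}
There are $c,\delta\in(0,1)$, depending only on $k,l,\bar\beta$, such that for $\beta\le\bar\beta$ and $|q_1|,|q_2|,|q_3|\le2\delta$,
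\begin{align*}
\E\sum_{q(\sigma)=q_1}W(\sigma)&\le N^{O(1)}e^{-cq_1^2n},\\
\E\sum_{q(\sigma)=q_1,\ q(\tau)=q_2,\ q(\sigma,\tau)=q_3}W(\sigma)W(\tau)&\le N^{O(1)}e^{-c(q_1^2+q_2^2+q_3^2)n}.
\end{align*}
\end{lemma}

Both lemmas are proved in App.~\ref{app:bec}.

\subsection{Dynamical transition}

Call $\sigma$ \emph{balanced} if it has exactly $\lceil n/2\rceil$ plus spins. Put $\eta=c\delta^4/100$ and
\begin{align}
\Gamma(\sigma)&=\{\tau:\ |q(\tau)|\le\delta,\ |q(\sigma,\tau)|\ge\delta\},\\
\cG&=\{\sigma\text{ balanced}:\ e^{-3\eta n}\le W(\Gamma(\sigma))\le e^{-2\eta n}\}.
\end{align}
The sets $\Gamma(\sigma)$ with $\sigma\in\cG$ will be much heavier than their boundaries, yet light enough for exponentially many of them to be nearly disjoint. We find a temperature at which they are common by an intermediate value argument. Below, $\kappa>0$ is sufficiently small in terms of $k,l,c_0,\bar\beta,\eta$. In particular $\kappa\le\eta c_0/100$.

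\begin{lemma}\label{lem:ivt}
For large $N$ there is $\beta\le\bar\beta$ such that $\E W(\cG)\ge e^{-2\kappa N}$.
\end{lemma}

\begin{proof}
Fix a balanced $\sigma^*$. A matching $\pi$ transports $\sigma^*$ to a labeling $\zeta\in\{\pm1\}^{nl}$ of the free check sockets. For uniform $\pi$ this labeling is uniform on the set $\mathcal L$ of labelings with $l\lceil n/2\rceil$ plus signs. Writing $\zeta_a$ for the product of the labels at $a$, we have
\begin{equation}\label{eq:Wlabel}
2^nW(\sigma^*)=\sum_z\nu_\beta(z)\prod_{a\ \rm inner}(1+\theta z_a\zeta_a).
\end{equation}

\emph{A path of labelings.} Take $(\beta_t,z^t)$ from Lemma~\ref{lem:path} and put $\theta_t=\tanh\beta_t$. Give each inner check an independent uniform $u_a\in[0,1]$. Let $e_a^t=-1$ if $u_a<(1-\theta_t)/2$, and $e_a^t=+1$ otherwise. Label all but one of the $d_a$ sockets of $a$ by independent fair signs, the same for all $t$. Choose the last label so that the product is $z_a^te_a^t$. Given $z^t$, the resulting labeling has law $2^{-nl}\prod_a(1+\theta_tz^t_a\zeta_a)$.

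Each label is unbiased because $d_a\ge2$, and different checks are conditionally independent. By Hoeffding's inequality, w.h.p.\ all $T+1$ labelings are within distance $N^{2/3}$ of $\mathcal L$. Replace each by a nearest point $\zeta^t\in\mathcal L$. W.h.p.\ consecutive $\zeta^t$ differ in at most $2\kappa N$ places. Let $G'$ be the intersection of $G$ with these two events.

\emph{A path of matchings.} Choose $\pi_0$ uniformly among the matchings that induce $\zeta^0$. Obtain $\pi_{t+1}$ from $\pi_t$ by a permutation of the check sockets on which $\zeta^t$ and $\zeta^{t+1}$ differ, chosen as a function of these two labelings and turning the first into the second. Given all the labelings, $\pi_t$ is uniform among the matchings that induce $\zeta^t$.

On $G'$, the rounding to $\mathcal L$ is at most $e^{o(N)}$-to-one and changes \eqref{eq:Wlabel} by a factor $e^{o(N)}$. Therefore
\begin{equation}\label{eq:dens}
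\P(G',\ \pi_t=\pi)\le e^{\kappa N+o(N)}\,\frac{2^nW(\sigma^*)}{(nl)!},
\end{equation}
where $W$ is evaluated at $(\beta_t,\pi)$.

\emph{The two ends.} Let $f_t$ be $W(\Gamma(\sigma^*))$ evaluated at $(\beta_t,\pi_t)$. On $G'$ we have $|\log f_{t+1}-\log f_t|=O(\kappa N)<\eta n$. At $\beta=0$ the measure $W$ is uniform, so $f_0\le2e^{-\delta^2n/2}<e^{-3\eta n}$. At the other end,
\[
f_T\ge W(\sigma^*)\ge2^{-n}\,\nu_{\bar\beta}(z^T)\prod_a(1+\theta_Te_a^T).
\]
By \eqref{eq:betabar} and the law of large numbers, the product is w.h.p.\ at least $2^me^{-c_0N/4-o(N)}$.

Let $V(z)$ be the number of violated outer checks, so that $\nu_{\bar\beta}(z)\le e^{-2\bar\beta V(z)}$. The checks used by BP form an invertible triangular system in $z$. Hence
\[
\sum_z\nu_{\bar\beta}(z)^{1/2}\le(1+e^{-\bar\beta})^N\le e^{c_0N/8}.
\]
So the set $\{z:\nu_{\bar\beta}(z)\le e^{-c_0N/2}\}$ has measure at most $e^{-c_0N/8}$. By Lemma~\ref{lem:path}, the probability that $G$ holds and $z^T$ lies in this set is $o(1)$. Thus, with probability at least $1/3$, both $G'$ and $f_T\ge1$ hold.

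In that case some $f_t$ lies in $[e^{-3\eta n},e^{-2\eta n}]$. For some deterministic $t$ this happens, together with $G'$, with probability at least $1/(3T+3)$. At $\beta=\beta_t$, Eq.~\eqref{eq:dens} gives
\[
\E\big[2^nW(\sigma^*)\mathbf 1\{\sigma^*\in\cG\}\big]\ge e^{-\kappa N-o(N)}.
\]
By symmetry this expectation is the same for each of the $2^{n-o(N)}$ balanced configurations. Summing over them proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:above}]
Take $\beta$ from Lemma~\ref{lem:ivt}. For $0\le s\le\delta$ let $Q_s$ be the sum of $W(\sigma)W(\sigma')$ over $\sigma,\sigma'\in\cG$ with $|q(\sigma,\sigma')|\ge s$. By the definition of $\cG$, the pairs with $|q|\ge\delta$ contribute at most $e^{-2\eta n}W(\cG)$. Lemma~\ref{lem:moment} therefore gives
\begin{equation}\label{eq:Q}
\E Q_s\le N^{O(1)}\big(e^{-cs^2n}+e^{-2\eta n}\big).
\end{equation}
Since $Q_0=W(\cG)^2$, the Paley--Zygmund inequality shows that $W(\cG)\ge e^{-3\kappa N}$ with probability at least $e^{-5\kappa N}$.

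By \eqref{eq:Q}, Lemma~\ref{lem:moment} and Markov's inequality, the following hold outside an event of probability $e^{-\eta n/2}$:
\begin{gather}
Q_{\delta^2/2}\le e^{-\eta n},\label{eq:a}\\
W\{\tau:\ \delta-2/n\le|q(\tau)|\le\delta\}\le e^{-20\eta n},\label{eq:b}\\
\sum_{\sigma\ \rm balanced}W(\sigma)\,W\{\tau:\ |q(\tau)|\le\delta,\ \delta\le|q(\sigma,\tau)|\le\delta+2/n\}\le e^{-20\eta n}.\label{eq:c}
\end{gather}
So all four bounds hold with probability at least $e^{-6\kappa N}$. Fix a matching for which they do, and let $P$ be the normalized restriction of $W$ to $\cG$. By \eqref{eq:b} and \eqref{eq:c}, the $P$-average of $W(\partial\Gamma(\sigma))$ is at most $e^{-19\eta n}$.

No point belongs to many of the sets $\Gamma(\sigma)$. To see this, fix $\tau$ and condition $P$ on $q(\sigma,\tau)\ge\delta$. By Cauchy--Schwarz, two independent samples have mean overlap at least $\delta^2$. Their overlap is thus at least $\delta^2/2$ with probability at least $\delta^2/2$. Hence
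\[
\tfrac12\delta^2\,P\{\sigma: q(\sigma,\tau)\ge\delta\}^2\le e^{6\kappa N}Q_{\delta^2/2}.
\]
The same holds for $-\tau$. By \eqref{eq:a}, $P\{\sigma:\tau\in\Gamma(\sigma)\}\le e^{-\eta n/3}$ for every $\tau$.

Draw $\lceil e^{\eta n/4}\rceil$ independent samples $\sigma^j$ from $P$, and form the disjoint sets
\[
B_j=\Gamma(\sigma^j)\setminus\bigcup_{i\ne j}\Gamma(\sigma^i).
\]
The expected fraction of the weight of $\Gamma(\sigma^j)$ that is removed is $o(1)$. So the samples can be chosen such that at least half of the $B_j$ have weight at least $\frac12e^{-3\eta n}$, while $\sum_iW(\partial\Gamma(\sigma^i))\le e^{-18\eta n}$. Every point of $\partial B_j$ lies in some $\partial\Gamma(\sigma^i)$ or is adjacent to one. Thus $W(\partial B_j)\le e^{-17\eta n}$. Leaving the peripheral spins unrestricted, we conclude that $\mu_\beta$ is $(\eta c_0/5)$-glassy.

We have shown this for a set of matchings of probability at least $e^{-6\kappa N}$. By concentration on the symmetric group \cite{Maurey}, a uniform matching is w.h.p.\ within $C\sqrt\kappa\,N$ edges of any set of this probability, with $C=C(l)$. For small $\kappa$, Lemma~\ref{lem:robust} gives the proposition with $b=\eta c_0/10$.
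\end{proof}

\section{Large degrees: erasure and symmetric channels}
\label{sec:large}

The thresholds have a simple origin. When a fraction $u$ of the bits is wrong, the checks exert a mean field $l(1-2u)^{k-1}$ towards the codeword, with fluctuations of order $\sqrt l$. The two are comparable at $u\approx(\log l)/4k$. On the BEC the worst configuration has $u\approx p$ and a random one has $u\approx p/2$. On the BSC both have $u\approx2p$.

We use the scales
\begin{equation}
r=N/k,\qquad s_*=\tfrac14r\log l,\qquad D=r\Lambda\log l .
\end{equation}
Then $M=lr$ and $\beta_*=\sqrt{D/M}$. We fix a typical $\cE$, with $|\cE|=pN+o(N)$ and $|\cE|\le w$. Here and in App.~\ref{app:large}, $c$ and $C$ are positive constants depending only on $\alpha$ and on a parameter $\eps\in(0,1/4]$. The degree $l$ is large in terms of $\alpha,\eps$, and $x\ll y$ means that $x/y\to0$ as $l\to\infty$. Note that
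\begin{equation}\label{eq:size}
\log|\Omega|\le CD,\qquad \max_{S\in\Omega}|S|=(\alpha/\alpha_0)s_*+o(N).
\end{equation}
The three lemmas of this Section are proved in App.~\ref{app:large}.

\subsection{Near the codeword}

The field on bit $i$ is $g_i(S)=\sum_{a\ni i}\prod_{j\in a\setminus i}\sigma_j$. Changing $\sigma_i$ from $-1$ to $+1$ increases $X$ by $2g_i(S)$. Call $i$ \emph{weak} if $g_i(S)<g$, where $g=l^{1/2+\eps/4}$.

\begin{lemma}\label{lem:weak}
W.h.p.\ every $S\subseteq\{1,\dots,N\}$ with $|S|\le(1-\eps)s_*$ has at most $\eps|S|$ weak bits among all $N$ bits.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:land}(a)]
At least half of the bits of any $S\in\Omega$ can be corrected individually without leaving $\Omega$. The only case to check is the BSC with $|S\triangle\cE|=w$. There every bit of $S\setminus\cE$ can be corrected, and $|S\setminus\cE|-|S\cap\cE|=w-|\cE|\ge0$.

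By \eqref{eq:size}, Lemma~\ref{lem:weak} with a small $\eps$ applies to all of $\Omega$. If $S\ne\emptyset$, one of these bits is therefore not weak, and correcting it lowers the energy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sa}(a)]
Choose $\eps$ with $2\alpha\le1-3\eps$, and let $t_*$ be the first time at which $|S_t|>(1-\eps)s_*$. On the BSC, $t_*=\infty$ by \eqref{eq:size}.

On the BEC, $|S_0|\le(1-2\eps)s_*$ outside an exponentially unlikely event. Before $t_*$, at any temperature, the drift of $|S_t|$ is at most $[\,|\cE|-(2-\eps)|S_t|\,]/N$. This is at most $-\eps s_*/N+o(1)$ when $|S_t|\ge(1-2\eps)s_*$. A walk with steps of size at most one has exponentially small probability of crossing an interval of length $\eps s_*$ against such a drift in one excursion. Hence $\P(t_*\le e^{bN})\le e^{-bN}$ for small $b$.

Suppose now that $\beta_{t+1}\ge\beta$. A correct bit that is not weak is flipped with probability at most $e^{-2\beta g}$. A wrong bit that is not weak is corrected whenever the move is allowed. On both channels we obtain
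\[
\E\big[|S_{t+1}|;\,t_*>t+1\big]\le\Big(1-\frac1{4N}\Big)\E\big[|S_t|;\,t_*>t\big]+e^{-2\beta g}.
\]
Iterating over the last $sN$ steps proves the claim with $c=\eps/4$.
\end{proof}

\subsection{Far from the codeword}

Beyond distance $s_*$, the low energy configurations form small isolated components. For a sufficiently large constant $C_1=C_1(\alpha)$, put
\begin{equation}
A=C_1r\sqrt{l\Lambda}\,\log\log l,\qquad \Omega_A=\{S\in\Omega:X(S)\ge A\}.
\end{equation}

\begin{lemma}\label{lem:small}
W.h.p.\ every connected component of $\Omega_A$ that contains a configuration with $|S|\ge(1+\eps)s_*$ has diameter at most $Cs_*/\log\log l$.
\end{lemma}

The landscape reaches far below this level, since $A\ll\sqrt{MD}$.

\begin{lemma}\label{lem:deep}
Suppose that $\alpha/\alpha_0\ge1+2\eps$. W.h.p.\ there are $e^{cD}$ configurations $S\in\Omega$, at mutual distances at least $cs_*$, with $|S|\ge(1+\eps)s_*$ and $X(S)\ge c\sqrt{MD}$.
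\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:land}(b)]
By Lemma~\ref{lem:small}, the configurations of Lemma~\ref{lem:deep} lie in distinct components of $\Omega_A$, none of which contains the transmitted word. Choose a minimizer of the energy in each of these components. A path leaving the component must rise at least $c\sqrt{MD}-A$ above the minimum, and this is a positive multiple of $N$.

Any two points of $\Omega$ are joined in $\Omega$ by a path whose length is their Hamming distance, and one flip changes $X$ by at most $2l$. For small $b$, all points within distance $bN$ of the minimizer therefore lie in its component.

By the diameter bound, each such component $B$ has $\log|B|\ll D$. On $\partial B$ we have $X\le A+2l$. Since $\beta_*\sqrt{MD}=D$, for $\beta\ge\beta_*$ we get
\[
\frac{\mu_\beta(\partial B)}{\mu_\beta(B)}\le|B|\,e^{-\beta(c\sqrt{MD}-A-2l)}\le e^{-cD/2}.\qedhere
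\]
\end{proof}

\subsection{Simulated annealing}

The existence of traps does not by itself stop an algorithm from a random start. We use Lemma~\ref{lem:small} in another way: it forces every path to the codeword through a set which is both small and of high energy.

\begin{proof}[Proof of Theorem~\ref{thm:sa}(b)]
Choose $\eps$ with $2\alpha\ge1+3\eps$, and define
\[
B_1=\{S\in\Omega:|S|\le(1+2\eps)s_*,\ X(S)<A\},\qquad B_2=\{S\in\Omega:X(S)<-A\}.
\]

The configurations with $|S|\le(1+2\eps)s_*$ form at most a fraction $e^{-cD}$ of $\Omega$. On the BEC this is Hoeffding's inequality. On the BSC such a configuration has $|S\setminus\cE|\le|S|/2+o(N)\le(1-c)w$. Their number is thus at most
\[
2^{|\cE|}\sum_{j\le(1-c)w}\binom Nj\le N2^w(2p)^{cw}\binom Nw\le e^{-c'D}|\Omega| .
\]
Also, w.h.p.\ $|B_2|/|\Omega|\le e^{-A^2/4M}$, by \eqref{eq:hoeff} below and Markov's inequality.

Suppose that $|S_0|>(1+2\eps)s_*$ and that the chain later reaches $|S|\le s_*$. It then traverses the shell $s_*\le|S|\le(1+2\eps)s_*$. By Lemma~\ref{lem:small} it cannot do so inside $\Omega_A$, so it visits $B_1$. It is enough to bound the hitting time $t_1$ of $B_1\cup B_2$.

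We claim that
\begin{equation}\label{eq:max}
\P(t_1\ge t,\ S_t=S)\le|\Omega|^{-1}e^{\beta_t(X(S)+A)}.
\end{equation}
This holds at $t=0$. Outside $B_2$ we have $X+A\ge0$, so there the right-hand side can only grow when $\beta_t$ is replaced by $\beta_{t+1}$. The measure $e^{\beta_{t+1}(X+A)}$ is stationary for the next Metropolis step. This proves \eqref{eq:max} by induction.

Summing over $B_1\cup B_2$ gives
\[
\P(t_1=t)\le e^{-cD+2\beta_tA}+e^{-A^2/4M}.
\]
Finally, $\beta_tA\le C_1D\,(\log l)^{-1/6}\log\log l\ll D$. A union bound over $t\le e^{bN}$ finishes the proof.
\end{proof}

\section{Conclusion}
\label{sec:concl}

Exponentially many metastable states can be present while BP decodes. On the erasure channel this happens, at some positive temperature, for every regular ensemble with $k>l\ge3$. For large degrees with $k\le l^2$ it happens at zero temperature over three quarters of the range in which BP succeeds.

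The exact calculation in \cite[App.~A]{FLMR} is compatible with this. It shows that the weight of the \emph{spin-flip symmetric} part of the order parameter obeys density evolution. That locates the core, but does not exclude magnetized glassy states once the core is gone.

Three questions remain open.
\begin{itemize}
\item Do zero temperature states with extensive barriers exist below $\pbp$ at small degrees, for instance for the $(6,3)$ code?
\item Does Theorem~\ref{thm:sa}(b) hold for schedules that reach zero temperature? The bound \eqref{eq:max} gives no information once $\beta A$ is much larger than $D$.
\item Theorem~\ref{thm:sa}(b) concerns the current state of a single chain. How much of the factor two can be recovered by coupling replicas \cite{ART} or by averaging over time \cite{DS}?
\end{itemize}

\appendix

\section{Calculations: arbitrary degrees}
\label{app:bec}

\subsection{The periphery on the infinite tree}
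\label{app:tree}

Consider the infinite $(k,l)$ tree with independent erasures, at $p\in(\pbp,1)$. Call a directed edge \emph{resolved} if its limiting BP message is not an erasure. The core consists of the erased variables with no resolved incoming edge. The BP rules show that a check is outer if and only if at most one of its incoming edges is unresolved.

The finite graph, with its erasures and its core, converges locally in probability to this tree. Indeed, the set of bits still unknown after $t$ rounds is locally determined and contains the core, and by \eqref{eq:corestats} its density tends to that of the core as $t\to\infty$.

The measure $\nu_\beta$ is ferromagnetic. By the Griffiths inequalities \cite{KS}, the expectation of any product of spins is nonnegative and nondecreasing in each coupling. It therefore lies between its values $\langle\cdot\rangle_R^{\rm f}$ and $\langle\cdot\rangle_R^+$ in a surrounding ball of radius $R$ with free and plus boundary conditions.

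\begin{lemma}\label{lem:tree}
For each $\beta<\infty$, the free and plus states of the periphery on the tree coincide almost surely.
\end{lemma}

\begin{proof}
We may assume $\theta>0$. It suffices to compare the limits, as $R\to\infty$, of the cavity magnetizations. For both boundary conditions these limits satisfy
\begin{equation}\label{eq:cav}
y_{a\to i}=\theta\prod_{j\in a\setminus i}x_{j\to a},\qquad
x_{i\to a}=\tanh\sum_{a'\ni i,\ a'\ne a}{\rm arctanh}\,y_{a'\to i}.
\end{equation}
Here only outer checks occur, and $x_{i\to a}=1$ if $i$ was received.

\emph{Unresolved edges carry zero.} Suppose that $i\to a$ is unresolved and $x_{i\to a}>0$. Then $y_{a'\to i}>0$ for some outer $a'\ne a$. The edge $a'\to i$ is unresolved, so exactly one $j\in a'\setminus i$ has $j\to a'$ unresolved, and $x_{j\to a'}>0$. Iterating gives an infinite ray of such edges. But these edges belong to a Galton--Watson tree with offspring law ${\rm Bin}(l-1,\lambda/(l-1))$, which is finite by \eqref{eq:lambda}. So $x$, and hence $y$, vanishes on unresolved edges.

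\emph{Resolved edges.} If $a\to i$ is resolved, then $a$ is outer and all its other incoming edges are resolved. Thus \eqref{eq:cav} closes on the resolved edges. It is monotone, so it has a largest and a smallest solution, whose values on an edge depend only on the subtree behind it. Let $v_1\ge v_0$ be the means of $x$ in these two solutions, conditional on the edge being resolved. Let $u_1\ge u_0$ be the corresponding means of $y$. With $K=k-1$, independence gives $u_j=\theta v_j^K$.

Since $\cosh(s+t)\ge\cosh s\cosh t$ for $s,t\ge0$, the derivative of $x$ with respect to one input is at most the product of $1-y^2$ over the other inputs. Given that its outgoing edge is resolved, a variable is erased and has $j\ge1$ resolved inputs with probability
\[
\frac{p}{1-\rho}\binom{l-1}j(1-\rh)^j\rh^{\,l-1-j}.
\]
Interpolate linearly between the two solutions on each input. Using independence and $\E(1-y^2)\le1-(\E y)^2$, and summing over $j$, we find
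\begin{equation}\label{eq:contr}
v_1-v_0\le\frac\lambda K\int_{u_0}^{u_1}\big[1+\gamma(1-u^2)\big]^{l-2}du,\qquad\gamma=\frac{1-\rh}{\rh}.
\end{equation}

Write $P_j=\P(J=j)$. By \eqref{eq:lambda} and log-concavity,
\[
(l-2)P_1\le\P(J\ge2)\le\frac{P_2}{P_1}\,\P(J\ge1).
\]
As $\gamma=P_0/\P(J\ge1)$, this gives $(l-2)\gamma\le P_0P_2/P_1^2=(K-1)/2K$. Since $1-u^2\le-2\log u$, the integrand in \eqref{eq:contr} is at most $u^{-(K-1)/K}$. Therefore
\[
v_1-v_0\le u_1^{1/K}-u_0^{1/K}=\theta^{1/K}(v_1-v_0).
\]
Because $\theta<1$, we get $v_1=v_0$, and the two solutions agree almost surely.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:path}}

\emph{Random cluster representation.} For a set $\omega$ of outer checks, let $U(\omega)$ be the group of peripheral configurations that satisfy all of them. Define
\[
\phi_\beta(\omega)\propto(e^{2\beta}-1)^{|\omega|}\,|U(\omega)| .
\]
If $\omega\sim\phi_\beta$ and $z$ is uniform on $U(\omega)$, then $z\sim\nu_\beta$. Given $z$, each satisfied outer check belongs to $\omega$ independently with probability $1-e^{-2\beta}$.

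Given the rest of $\omega$, a check is present with probability $1-e^{-2\beta}$ if it is implied by the others, and with the smaller probability $\tanh\beta$ if it is not. This is increasing in $\beta$ and in the rest of $\omega$. Holley's theorem \cite[Ch.~2]{Grimmett} states that an ordering of one-site conditional probabilities, for ordered conditions, implies stochastic domination. So the measures $\phi_\beta$ increase with $\beta$. For the same reason, fixing some spins to $+1$ increases $\phi_\beta$.

\emph{The density of $\omega$ is continuous.} By Lemma~\ref{lem:tree} and local convergence, the mean of $N^{-1}\sum_{a\ \rm outer}z_a$ has a limit. The limit is both an increasing and a decreasing limit of continuous functions of $\beta$, so it is continuous. For checks $a,a'$ far apart, $\langle z_az_{a'}\rangle\le\langle z_a\rangle_R^+\langle z_{a'}\rangle_R^+$, so the variance tends to zero. Hence $|\omega|/N$ converges in probability to a continuous function of $\beta$.

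\emph{A local sampler.} Perform $R$ rounds of leaf removal on $\omega$. In each round, remove every check containing a peripheral spin that lies in no other remaining check, and call the first such spin its \emph{pivot}. (Multiple edges are reduced modulo two.) Let $I(\omega)$ be the set of spins in the surviving checks, and put
\[
U_R(\omega)=\{z\in U(\omega):z_i=+1\text{ for all }i\in I(\omega)\}.
\]
The set $I(\omega)$ increases with $\omega$, so $U_R(\omega)$ decreases.

To sample $U_R(\omega)$ uniformly, set the spins in $I(\omega)$ to $+1$, give the other non-pivot spins independent fair values $\xi_i$, and solve for the pivots in reverse order. Each output spin depends only on $(\omega,\xi)$ within distance $O(R)$. For fixed $\xi$, adding one check to $\omega$ thus changes a number of spins bounded in terms of $R,k,l$.

\emph{The sampler loses little entropy.} Call $i$ \emph{frozen} if $z_i=+1$ throughout $U(\omega)$. This has probability $\langle z_i\rangle\ge\langle z_i\rangle_R^{\rm f}$. Call $i$ \emph{rigid} if no element of $U(\omega)$ flips $i$ while flipping only spins within distance $R$ of $i$. Frozen spins are rigid. Rigidity is an increasing event, and it means that $i$ is frozen once the spins outside the ball are fixed to $+1$. Its probability is therefore at most $\langle z_i\rangle_R^+$.

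Suppose that $i\in I(\omega)$ and that its ball of radius $R+2$ is a tree. Then $i$ is rigid. Indeed, let $z\in U(\omega)$ flip $i$. A surviving check at $i$ contains another flipped spin. That spin lies in a second check which survived $R-1$ rounds, and so on. This gives a non-backtracking path of flipped spins that leaves the ball of radius $R$.

The codimension of $U_R(\omega)$ in $U(\omega)$ is at most the number of unfrozen spins in $I(\omega)$. Its expectation is thus at most
\[
\sum_i\big(\langle z_i\rangle_R^+-\langle z_i\rangle_R^{\rm f}\big)+o(N).
\]
By Lemma~\ref{lem:tree}, this is w.h.p.\ an arbitrarily small multiple of $N$ when $R$ is large.

\emph{The path.} Choose a finite grid $0=\beta^{(0)}<\dots<\beta^{(L)}=\bar\beta$ of mesh at most $\kappa$, and couple $\omega_0\subseteq\dots\subseteq\omega_L$ with $\omega_j\sim\phi_{\beta^{(j)}}$. Let $G$ be the event that, for all $j$, both $|\omega_{j+1}\setminus\omega_j|$ and the codimension of $U_R(\omega_j)$ in $U(\omega_j)$ are at most $\kappa N/2$. Taking first the grid fine and then $R$ large gives $\P(G)\ge1/2$.

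Pass from $\omega_j$ to $\omega_{j+1}$ in $M$ steps, adding at most one check per step. Assign the inverse temperature $\beta^{(j)}$ to these intermediate sets, and $\bar\beta$ to the final set $\omega_L$. Run the sampler on each set with the same independent $\xi$. For an intermediate set $\omega$,
\[
U_R(\omega_{j+1})\subseteq U_R(\omega)\subseteq U(\omega_j).
\]
On $G$, the output is therefore uniform on a subgroup of $U(\omega_j)$ of index at most $2^{\kappa N}$. The same holds at the final step with $j=L$. Averaging over the $\omega_j$ proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:moment}}

For $\mathbf q=(q_1,q_2,q_3)$, let $P_{\mathbf q}(s,s')=(1+q_1s+q_2s'+q_3ss')/4$ on $\{\pm1\}^2$. The number of pairs $(\sigma,\tau)$ in the sum is at most $4^n\exp[-n\,{\rm KL}(P_{\mathbf q}\|P_0)]$.

Fix such a pair, and put $\mathbf t=(1-1/l)\mathbf q$. The pairs of labels on the $nl$ check sockets are distributed as independent samples of $P_{\mathbf t}$, conditioned on having empirical law $P_{\mathbf q}$. The conditioning event has probability at least $N^{-O(1)}\exp[-nl\,{\rm KL}(P_{\mathbf q}\|P_{\mathbf t})]$. For independent labels and any $z,z'$, the mean of $(1+\theta z_a\sigma_a)(1+\theta z'_a\tau_a)$ is at most $1+\theta\sum_{j=1}^3|t_j|^{d_a}$.

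The expectation in the lemma is thus at most $N^{O(1)}e^{n\Phi}$, where
\begin{align*}
\Phi&=-{\rm KL}(P_{\mathbf q}\|P_0)+l\,{\rm KL}(P_{\mathbf q}\|P_{\mathbf t})+\theta\frac{m_2}{n}|\mathbf t|^2+O(|\mathbf q|^3)\\
&=-\frac{l-1}{2l}\big(1-\theta\lambda+o(1)\big)|\mathbf q|^2+O(|\mathbf q|^3).
\end{align*}
We used \eqref{eq:corestats} and ${\rm KL}(P_{\mathbf q}\|P_{\mathbf t})=\frac12|\mathbf q-\mathbf t|^2+O(|\mathbf q|^3)$. The cubic terms are bounded in terms of $k,l$ alone, and $\theta\lambda\le\tanh\bar\beta$. This proves the second bound. The first is the same computation with one label per socket.\qed

\section{Calculations: large degrees}
\label{app:large}

We use one comparison throughout. Partition the variables into a bounded number of classes, independently of the graph. The classes seen by the check sockets are then independent samples with the class frequencies, conditioned on their total counts. The conditioning event has probability at least $N^{-O(1)}$. So, at the cost of a factor $N^{O(1)}$, probabilities may be bounded in the \emph{independent model}, where the conditioning is dropped.

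In that model $X(S)$ is a sum of $M$ independent signs of mean $(1-2|S|/N)^k$. Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
\P\big(|X(S)-M(1-2|S|/N)^k|\ge x\big)\le N^{O(1)}e^{-x^2/2M}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:weak}}

The empty set has no weak bits. Suppose that $S\neq\emptyset$ violates the lemma, and let $T$ be a set of $\lfloor\eps|S|\rfloor+1\le|S|$ weak bits.

\emph{Small sets.} At least $l/3$ edges of a weak bit end in a check that receives another edge from $S$. Hence $U=S\cup T$ has at most $l|U|-l|T|/6\le(1-\eps/12)l|U|$ neighbors.

Expose the edges of a set of size $s\le r$ one at a time. Each hits an earlier check with probability at most $2s/r$. The expected number of such sets $U$ of size $s$ is therefore at most
\[
\Big[\frac{eN}s\,2^l\,(2s/r)^{\eps l/12}\Big]^s\le(s/r)^s,
\]
provided that $s\le c_1r$ for a small $c_1=c_1(\eps)$ and that $l$ is large. The sum over these $s$ is $o(1)$. This settles the case $|S|\le c_1r/2$.

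\emph{Large sets.} Fix $S,T$ with $c_1r/2\le|S|\le(1-\eps)s_*$. In the independent model, $\sum_{i\in T}g_i(S)$ is a sum of $M$ independent copies of a variable $Y$, one for each check. We have
\[
M\,\E Y=l|T|(1-2|S|/N)^{k-1}\ge|T|\,l^{1/2+\eps/3}.
\]
Also $|Y|$ is bounded by a binomial variable of mean $k|T|/N\le\log l$. With $t=l^{-1/2}$ this gives $\E e^{-tY}\le\exp(-t\,\E Y+Ct^2\log^2l)$. Hence all bits of $T$ are weak with probability at most
\[
N^{O(1)}\exp\big[|T|(l^{\eps/4}-l^{\eps/3})+Cr\log^2l\big]\le\exp(-c\,r\,l^{\eps/3}).
\]
There are only $\exp(Cr\log^2l)$ pairs $(S,T)$, so a union bound applies.\qed

\subsection{Proof of Lemma~\ref{lem:small}}

Put $L=\lceil\log l/(\log\log l)^2\rceil$ and $r'=\lceil r\log\log l\rceil$. Then $2Lr'\le Cs_*/\log\log l$.

Suppose that a component of diameter larger than $2Lr'$ contains $S_1$ with $|S_1|\ge(1+\eps)s_*$. By connectedness we can successively choose $S_2,\dots,S_L$ in the component, each at distance exactly $r'$ from the set of its predecessors. These points lie within distance $Lr'$ of $S_1$. So they satisfy $|S_j|\ge s_*$, and their mutual distances are at least $r'$.

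The number of points of $\Omega$ at distance $r'$ from a given one is at most $\binom{|\cE|}{r'}$ on the BEC and $\binom N{r'}$ on the BSC. Both are at most $\exp[Cr\Lambda(\log\log l)^2]$. By \eqref{eq:size}, there are at most $e^{CD}$ sequences $(S_1,\dots,S_L)$ with the above geometry, where $C$ depends only on $\alpha$.

Fix such a sequence. In the independent model, $\sum_jX(S_j)$ is a sum of $M$ independent copies of a variable $Y$ with
\[
|Y|\le L,\qquad \E Y\le L\,l^{-1/2},\qquad \E Y^2\le L+L^2e^{-2r'/r}\le2L .
\]
Take $t=A/8M\le1/L$. Then $\E e^{tY}\le\exp(tLl^{-1/2}+2t^2L)$. Since $Ml^{-1/2}\le A/2$, all the $S_j$ lie in $\Omega_A$ with probability at most
\[
N^{O(1)}e^{-LA^2/32M}\le N^{O(1)}e^{-C_1^2D/32}.
\]
For large $C_1$, a union bound completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:deep}}

\emph{A family of candidates.} Using only $\cE$, we choose disjoint sets $S^0$ and $F$, with $|S^0|\ge(1+\eps)s_*$ and $|F|\le N/2$. We also choose $e^{cD}$ subsets $T\subseteq F$, at mutual distances at least $cs_*$, such that $S^0\cup T\in\Omega$.

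On the BEC, take $S^0\subset\cE$ of size $\lceil(1+\eps)s_*\rceil$, put $F=\cE\setminus S^0$, and take a maximal family with distances at least $|F|/4$. On the BSC, put $h=\lfloor\eps s_*/2\rfloor$ and let $S^0$ consist of $\cE$ and $w-h$ other bits. Take $|F|=\lfloor N/2\rfloor$ and a maximal family of $h$-subsets with distances at least $h$. The Gilbert--Varshamov argument gives $e^{c|F|}$ and $(cN/h)^{h/2}$ sets respectively, as required.

Define vectors in $\{\pm1\}^M$ by $v_T=((-1)^{|a\cap T|})_a$ and $\chi=((-1)^{|a\cap S^0|})_a$. Then
\[
X(S^0\cup T)=\chi\cdot v_T,\qquad v_T\cdot v_{T'}=X(T\triangle T').
\]
By \eqref{eq:hoeff} and $D\ll M$, w.h.p.\ $\|v_T-v_{T'}\|_2^2\ge M$ for all $T\ne T'$. We then call the vectors \emph{separated}.

Split the family into $e^{cD/2}$ groups of size $e^{cD/2}$, up to rounding. We show that each given group w.h.p.\ contains a $T$ with $\chi\cdot v_T\ge c'\sqrt{MD}$. By Markov's inequality, at least half of the groups then do so w.h.p., which proves the lemma.

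\emph{Uniform signs.} Suppose first that $\chi$ is uniform and independent of the separated vectors. Sudakov's minoration for Bernoulli processes \cite{Talagrand} states the following: if $H$ vectors have entries in $[-1,1]$ and mutual Euclidean distances at least $d$, then $\E\max_v\chi\cdot v$ is at least a universal constant times $\min(d\sqrt{\log H},d^2)$. Here this is at least $2c'\sqrt{MD}$. By the bounded differences inequality, the maximum is below $c'\sqrt{MD}$ with probability at most $e^{-c''D}$.

\emph{The true signs.} Use the independent model for the three classes $F$, $S^0$ and the rest. When the number of $F$-sockets is correct, match them uniformly to $F$; this determines the $v_T$. Put $f=|F|/N$ and $u=|S^0|/N$. Given the $F$-sockets, the $\chi_a$ are independent. Their means are $\bar\chi_a=(1-2u/(1-f))^{k-j_a}$, where $j_a$ is the number of $F$-sockets of $a$.

Relative to uniform signs, the joint law has density $\prod_a(1+\bar\chi_a\chi_a)$. Since
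\[
\E\bar\chi_a^2=\Big(1-4u+\frac{4u^2}{1-f}\Big)^k\le\frac1l,
\]
the second moment of this density is at most $e^{M/l}=e^r$. By Cauchy--Schwarz, the probability that the vectors are separated and the maximum is below $c'\sqrt{MD}$ is at most $N^{O(1)}e^{(r-c''D)/2}$. This tends to zero because $r\ll D$.\qed

\subsection{The belief propagation threshold}
\label{app:bp}

For completeness we verify that $\pbp/p_0\to1$. On the BEC,
\[
\pbp=\inf_{0<x\le1}\frac{x}{[1-(1-x)^{k-1}]^{l-1}} .
\]
The ratio is always at least $x$. At $x=(1+\eps)p_0$ the denominator tends to one. For $x\le(1-\eps)p_0$ the denominator is at most $kx\exp[-(l-2)l^{-1+\eps/2}]\le x$. This proves the claim for the BEC.

On the BSC, let $p\le(1-2\eps)p_0$. Start from the received word and replace all spins in parallel by the signs of their fields, keeping the old value at ties. By Lemma~\ref{lem:weak}, each round multiplies the number of errors by at most $\eps$. BP is optimal on tree neighborhoods, so it decodes as well.

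For the converse we use the argument of \cite{BM}. Let $x_t$ be one minus the mean squared magnetization of a variable-to-check message after $t$ rounds. Mean squared magnetizations multiply at a check. At a variable, two independent symmetric observations with absolute magnetizations $y,y'$ leave a mean square error
\[
\frac{(1-y^2)(1-y'^2)}{1-y^2y'^2}\ge(1-y^2)(1-y'^2).
\]
Hence $x_{t+1}\ge4p(1-p)[1-(1-x_t)^{k-1}]^{l-1}$. So BP fails on the BSC as soon as $4p(1-p)$ exceeds the BEC threshold, which proves the claim.

\begin{thebibliography}{99}
\bibitem{Gallager} R.~G. Gallager, \emph{Low-Density Parity-Check Codes} (MIT Press, 1963).
\bibitem{RU} T. Richardson and R. Urbanke, \emph{Modern Coding Theory} (Cambridge University Press, 2008).
\bibitem{Sourlas} N. Sourlas, Spin-glass models as error-correcting codes, Nature \textbf{339}, 693 (1989).
\bibitem{FLMR} S. Franz, M. Leone, A. Montanari and F. Ricci-Tersenghi, The dynamic phase transition for decoding algorithms, Phys. Rev. E \textbf{66}, 046120 (2002), arXiv:cond-mat/0205051.
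\bibitem{CMMS} S. Cocco, R. Monasson, A. Montanari and G. Semerjian, Approximate analysis of search algorithms with ``physical'' methods, arXiv:cs/0302003.
\bibitem{MM} M. M\'ezard and A. Montanari, \emph{Information, Physics, and Computation} (Oxford University Press, 2009).
\bibitem{MS} G. Migliorini and D. Saad, Finite-connectivity spin-glass phase diagrams and low density parity check codes, arXiv:cond-mat/0507458.
\bibitem{AFUZ} F. Antenucci, S. Franz, P. Urbani and L. Zdeborov\'a, Glassy nature of the hard phase in inference problems, Phys. Rev. X \textbf{9}, 011020 (2019).
\bibitem{SM} S. Sarao Mannelli, G. Biroli, C. Cammarota, F. Krzakala, P. Urbani and L. Zdeborov\'a, Marvels and pitfalls of the Langevin algorithm in noisy high-dimensional inference, Phys. Rev. X \textbf{10}, 011057 (2020).
\bibitem{ART} M.~C. Angelini and F. Ricci-Tersenghi, Limits and performances of algorithms based on simulated annealing in solving sparse hard inference problems, arXiv:2206.04760.
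\bibitem{BGJ} G. Ben Arous, R. Gheissari and A. Jagannath, Algorithmic thresholds for tensor PCA, Ann. Probab. \textbf{48}, 2052 (2020).
\bibitem{CMZ} Z. Chen, E. Mossel and I. Zadik, Almost-linear planted cliques elude the Metropolis process, Proc. SODA (2023).
\bibitem{Placke} B. Placke, G.~M. Sommers, N.~P. Breuckmann, T. Rakovszky and V. Khemani, Expansion creates spin-glass order in finite-connectivity models, arXiv:2507.13342.
\bibitem{SH} G.~M. Sommers and D.~A. Huse, Stable valleys in the glassy landscape of a low-density parity-check (LDPC) code, arXiv:2607.20421.
\bibitem{ACO} D. Achlioptas and A. Coja-Oghlan, Algorithmic barriers from phase transitions, Proc. FOCS (2008).
\bibitem{COZ} A. Coja-Oghlan and L. Zdeborov\'a, The condensation transition in random hypergraph 2-coloring, Proc. SODA (2012).
\bibitem{FP} S. Franz and G. Parisi, Recipes for metastable states in spin glasses, J. Physique I \textbf{5}, 1401 (1995).
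\bibitem{DM} A. Dembo and A. Montanari, Ising models on locally tree-like graphs, Ann. Appl. Probab. \textbf{20}, 565 (2010).
\bibitem{IKKM} M. Ibrahimi, Y. Kanoria, M. Kraning and A. Montanari, The set of solutions of random XORSAT formulae, Ann. Appl. Probab. \textbf{25}, 2743 (2015).
\bibitem{SS} M. Sipser and D.~A. Spielman, Expander codes, IEEE Trans. Inform. Theory \textbf{42}, 1710 (1996).
\bibitem{GJK} D. Gamarnik, A. Jagannath and E.~C. K{\i}z{\i}lda\u{g}, Shattering in the Ising pure $p$-spin model, arXiv:2307.07461.
\bibitem{LMSS} M. Luby, M. Mitzenmacher, A. Shokrollahi and D.~A. Spielman, Efficient erasure correcting codes, IEEE Trans. Inform. Theory \textbf{47}, 569 (2001).
\bibitem{MMU} C. M\'easson, A. Montanari and R. Urbanke, Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding, IEEE Trans. Inform. Theory \textbf{54}, 5277 (2008).
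\bibitem{Maurey} B. Maurey, Construction de suites sym\'etriques, C. R. Acad. Sci. Paris S\'er. A \textbf{288}, 679 (1979).
\bibitem{DS} A. Das and T. Schramm, Averaged annealed Markov chains achieve the algorithmic threshold for tensor PCA, Part I: Glauber dynamics, arXiv:2610.16705.
\bibitem{KS} D.~G. Kelly and S. Sherman, General Griffiths' inequalities on correlations in Ising ferromagnets, J. Math. Phys. \textbf{9}, 466 (1968).
\bibitem{Grimmett} G. Grimmett, \emph{The Random-Cluster Model} (Springer, 2006).
\bibitem{Talagrand} M. Talagrand, \emph{Upper and Lower Bounds for Stochastic Processes} (Springer, 2014), Ch.~5.
\bibitem{BM} D. Burshtein and G. Miller, Bounds on the performance of belief propagation decoding, IEEE Trans. Inform. Theory \textbf{48}, 112 (2002).
\end{thebibliography}

\end{document}
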